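\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{{\bf 1}_{#1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Bundling Friends: Approximately Optimal Auctions on Networks of Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers a digital good to customers with independent valuations. The customers form a weighted network of trust, and a connected coalition misreports whenever its gain, ex post, exceeds the weight of its links to everyone else. For every network and all valuation distributions with finite monopoly profit, we determine the optimal profit to within a factor of $43$ by a minimum cut formula. This approximation is achieved either by individual prices or by giving each pair of friends a coupon to share.

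For bounded valuations with densities bounded below we prove three further results. An isoperimetric quantity determines the gap to the full surplus, up to logarithmic factors in the gap and in the trust. On graphs of bounded degree, some fixed trust per link allows asymptotically full extraction exactly when small sets expand almost everywhere. Finally, when overlapping groups have unlimited internal trust, the supremum of the profits that offers to the separate groups can guarantee equals the optimal profit from treating each connected component as one buyer. In these models, this answers a question of Mossel and Tamuz.
\end{abstract}

\section{Introduction}

\subsection{Bundling customers}
Suppose that a product costs nothing to copy and that nobody wants two copies. If customers have independent valuations and act alone, the seller can do no better than quote each of them a price~\cite{myerson}. Mossel and Tamuz~\cite{mt} observed that trust among customers changes this. They call a group \emph{rational} if it accepts a joint offer whenever some division of the cost benefits all its members. For suitably smooth bounded valuations, they show that rational pairs already increase the profit, and that a rational group of $n$ customers can be made to pay its expected total valuation up to $O(\sqrt{n\log n})$.

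One rational group is equivalent to one buyer with additive valuations for many goods, a case that is now well studied (cf.~\cite{armstrong,hn,ly}). In particular, Babaioff, Immorlica, Lucier and Weinberg~\cite{bilw} proved that, for arbitrary independent valuations, separate prices or a single bundle earn a sixth of the optimal profit. The constant has since been improved (e.g.,~\cite{gh}).

However, large groups with complete mutual trust are rare. People trust a few friends, for limited sums, and their circles of friends overlap. Mossel and Tamuz close by asking what the optimal auction is when groups overlap, and how it depends on the social network. This is the question we study.

\subsection{Bundling friends}
We propose the following strategy. Every customer has a list price, and every pair of friends gets a coupon. The coupon is valid if both buy, and they may divide it as they like. Shares of different coupons add up.

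For example, let Ben be a friend of both Ann and Cleo, who have never met. Ann, Ben and Cleo value the product at $12$, $7$ and $3$ dollars, their list prices are $10$, $14$ and $10$, and each of the two coupons is worth $8$. Only Ann would buy alone, and Ben and Cleo cannot afford the product with their own coupon. But if Ann leaves the first coupon to Ben, then Ben can leave the second to Cleo. They pay $10$, $6$ and $2$, and all three buy. Ann has subsidized a stranger, although every agreement was between two friends.

To compare coupons with arbitrary auctions we need a measure of trust. We borrow it from the theory of \emph{social collateral} of Karlan, Mobius, Rosenblat and Szeidl~\cite{kmrs} and Ambrus, Mobius and Szeidl~\cite{ams}. Each friendship has a monetary value, and a coalition that cheats forfeits its friendships with outsiders. An auction is viable if no coalition gains more than this by lying. With no trust we recover Myerson's optimum (cf.~\cite{goldberg} on collusion), and with unlimited trust inside disjoint groups we recover the setting of~\cite{mt}. Unlike in work on pricing with network externalities (e.g.,~\cite{cbo}), nobody's valuation depends on what her friends buy.

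\subsection{Results}
Our main result holds for every network and all independent valuations with finite monopoly profit. Join each customer to the seller by a link whose capacity is the best profit from selling to her alone, and let $T_i$ be the maximum flow from customer $i$ to the seller. We show that, up to a universal constant, the optimal profit is Myerson's profit plus the sum of the expected valuations \emph{truncated at $T_i$}. Individual prices or coupons attain this amount up to the same constant. This extends the theorem of~\cite{bilw}, with a worse constant, from one fully trusting group to every network of partial trust.

We then ask how close the seller can come to the full surplus, assuming bounded valuations with densities bounded below. The total valuation of a set $A$ fluctuates by about $\sqrt{|A|}$, so it is natural to compare this number with the trust across the boundary of $A$. This comparison is that of Imry and Ma~\cite{im} for random field magnets. It also underlies the finding of~\cite{ams} that two-dimensional networks share risk well. We show that it governs the optimal auction on every network, up to logarithms: if any viable auction loses a small amount $\eps$ per customer, then coupons lose $O(\eps\log(1/\eps))$, given $O(\log(1/\eps))$ times as much trust.

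On graphs of bounded degree we characterize when some fixed trust per link makes the loss per customer vanish. It does on expanders, even with three friends per customer, and it never does on planar graphs. Thus amenability, which makes local coordination possible in the work of Hutchcroft, Rospuskova and Tamuz~\cite{hrt}, here protects the customers.

Finally, for the same valuations, we take group rationality literally, with no limit on payments within each of a family of overlapping groups. We show that the profit that offers to these groups can guarantee depends only on the connected components. A chain of rational pairs is worth as much to the seller as one rational group containing everybody.

\section{Model}
The customers are $N=\{1,\ldots,n\}$. Their valuations $V_i\ge0$ are independent, with distributions known to the seller. We write
\[
 r_i=\sup_{s\ge0}\,s\,\P[V_i\ge s]
\]
and assume that $0<r_i<\infty$. By Myerson's theorem, no truthful and individually rational mechanism, randomized or not, earns more than $r_i$ from customer $i$ alone~\cite{myerson,hn}. For a vector $z$ we write $z(A)=\sum_{i\in A}z_i$.

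The trust between $i$ and $j$ is $c_{ij}=c_{ji}\in[0,\infty]$, and is also known to the seller. We call $i$ and $j$ friends if $c_{ij}>0$, and call a set connected if it induces a connected graph of friends. Let $c(\partial A)=\sum_{i\in A,\,j\notin A}c_{ij}$.

A mechanism assigns to each profile $v$ in the product of the supports a probability $x_i(v)$ that $i$ gets the product and an expected payment $p_i(v)$, both measurable. Payments include transfers between customers and may be negative. Let $u_i(v)=v_ix_i(v)-p_i(v)$ and $u_A=\sum_{i\in A}u_i$. The mechanism is \emph{$c$-compatible} if always $u_i\ge0$, and
\begin{equation}\label{eq:tc}
 u_A(v')+\sum_{i\in A}(v_i-v_i')\,x_i(v')\le u_A(v)+c(\partial A)
\end{equation}
for every connected $A$ and all profiles $v,v'$ that agree outside $A$. The left side is the true utility of $A$ when it reports $v'$. This is an ex post condition: it must hold whatever the others' valuations are. We denote by $\Opt(c)$ the supremum of $\E\sum_ip_i(V)$ over $c$-compatible mechanisms.

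Let $\Rev(A)$ be the optimal profit from one additive buyer whose valuations are $(V_i)_{i\in A}$. If $c$ takes only the values $0$ and $\infty$, then \eqref{eq:tc} constrains only whole components, and $\Opt(c)$ is the sum of $\Rev(A)$ over the components. In particular $\Opt(0)=r(N)$.

\subsection{Sales strategies}
\subsubsection{Coupons for friends}
A coupon strategy consists of finite coupons $d_{ij}=d_{ji}\ge0$ and \emph{base prices} $b_i\in\R$. The list price of $i$ is $b_i+\frac12\sum_jd_{ij}$. A \emph{division} consists of shares $s_{ij}\ge0$ with $s_{ij}+s_{ji}=d_{ij}$. It gives customer $i$ the \emph{margin}
\[
 \theta_i=v_i-b_i+\sum_j\left(s_{ij}-\tfrac12d_{ij}\right).
\]
If $\theta_i\ge0>\theta_j$, then $j$ will not buy, so $i$ cannot use her share of their coupon and loses nothing by giving it to $j$. We call a division \emph{settled} if $s_{ij}=0$ for all such pairs. We assume that friends disclose their margins to each other and reach some settled division. The customers in $X=\{i:\theta_i\ge0\}$ then buy, and each pays her list price less her shares. We call a division \emph{balanced} if $s_{ij}=0$ whenever $\theta_i>\theta_j$. A balanced division is settled.

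The following lemma shows that the profit does not depend on which settled division is reached. Its first two parts are familiar from cooperative games (cf.~\cite{dp,dr}).

\begin{lemma}\label{lem:coupon}
\begin{enumerate}
\item A balanced division exists.
\item In every settled division, $X$ is the largest maximizer of
\[
 w(A)=v(A)-b(A)-\tfrac12d(\partial A).
\]
The profit is $b(X)+\frac12d(\partial X)$, and $B=N\setminus X$ satisfies
\begin{equation}\label{eq:B}
 v(B)+\tfrac12d(\partial B)\le b(B).
\end{equation}
\item If $d\le c$, then every measurable choice of settled divisions gives a $c$-compatible mechanism.
\end{enumerate}
\end{lemma}

\begin{proof}
A division that minimizes $\sum_i\theta_i^2$ is balanced. For any division and any set $A$,
\begin{equation}\label{eq:theta}
 \theta(A)=w(A)+\sum_{i\in A,\,j\notin A}s_{ij}.
\end{equation}
In a settled division the last sum vanishes for $A=X$. Hence $w(A)\le\theta(A)\le\theta(X)=w(X)$, and the second inequality is strict unless $A\subseteq X$. The profit is $v(X)-\theta(X)=v(X)-w(X)$, and \eqref{eq:B} says that $w(N)\le w(X)$.

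For the third part, note that $u_i=\theta_i^+\ge0$. Suppose that a misreport by $A$ leads to shares $s'$ and buyers $X'$, and let $A'=A\cap X'$. By \eqref{eq:theta}, the true utility of $A$ is $w(A')+\sum_{i\in A',j\notin A'}s'_{ij}$. The first term is at most $\theta(A')\le u_A(v)$. Only $j\in X'\setminus A$ contribute to the second, so it is at most $d(\partial A)$.
\end{proof}

\subsubsection{Offers to overlapping rational groups}\label{sec:groups}
For our last theorem we replace \eqref{eq:tc} by group rationality itself. Let $\mathcal G$ be a family of subsets of $N$, called groups, that includes the singletons. Its components are those of the graph in which members of a common group are adjacent.

A \emph{local strategy} gives each group $S$ a compact metric space of options, from which it picks $y_S$. Customer $i$ gets the product with probability $x_i(y)$ and pays the seller $p_i(y)$. These functions are continuous and depend only on the choices of the groups containing $i$. There is a default profile $y$ at which they all vanish.

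An outcome consists of a profile $y$ and binding side payments within each group that sum to zero. It is \emph{group rational} if every customer has nonnegative utility, and no group can make all its members strictly better off by changing its own option and side payments. A strategy \emph{guarantees} $\pi$ if group rational outcomes exist for every $v$, and every measurable choice of them has expected profit at least $\pi$.

\section{Results}
\subsection{Boundedness conditions}\label{sec:bounded}
Theorem~\ref{thm:main} needs no further assumptions. In the other three theorems we assume that each $V_i$ lies in $[0,1]$ and has a density that is at least $\delta>0$ on this interval. We then write $\mu_i=\E V_i$ and $\xi_i=V_i-\mu_i$. The \emph{loss} of a mechanism is $\mu(N)$ minus its expected profit, and $L(c)=\mu(N)-\Opt(c)$. Logarithms are natural.

\subsection{Theorem statements}
Define
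\[
 T_i=\min_{A\ni i}\big(r(A)+c(\partial A)\big),\qquad m_i=\E\min\{V_i,T_i\}.
\]
Each $T_i$ is found by one minimum cut computation.

\begin{theorem}\label{thm:main}
Let $c$ be any network, and let the valuations be independent with $0<r_i<\infty$. Let $\Pi$ be the expected profit from coupons $d_{ij}=\min\{c_{ij},r(N)\}$ and base prices $b_i=m_i/16$. Then
\[
 \frac{m(N)+7r(N)}{43}\le\max\{r(N),\Pi\}\le\Opt(c)\le m(N)+7r(N).
\]
\end{theorem}

For example, if $\P[V_i\ge s]=1/s$ for $s\ge1$, then $\Opt(c)$ is of order $\sum_i(1+\log T_i)$. In a rational group of size $k$ we have $T_i=k$, while on a cycle with trust $t$ per link we have $T_i=\min\{n,1+2t\}$.

The next theorem concerns the loss. Define the \emph{deficit} of the network by
\begin{equation}\label{eq:D}
 D(c)=\min\left\{\eta(N):\ \eta\ge0,\ \ c(\partial A)+\eta(A)\ge\sqrt{|A|}\ \text{ for all }A\subseteq N\right\}.
\end{equation}

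\begin{theorem}\label{thm:loss}
Assume the conditions of Section~\ref{sec:bounded}, and let $\kappa=\delta^2/70$. For every network $c$:
\begin{enumerate}
\item $L(c)\ge\frac\kappa2D(c/\kappa)$.
\item If $D(c)\le\eps n$ with $0<\eps\le1/2$, and $\lambda=\log(1/\eps)$, then some coupon strategy with $d\le14\lambda c$ loses at most $25\lambda\eps n$.
\end{enumerate}
\end{theorem}

Applying the second part to $c/\kappa$ gives the comparison stated in the introduction, with constants that depend only on $\delta$. As examples, fix a large trust $t$ per link and let $n\to\infty$. On a cycle the deficit is of order $n/t$, so the optimal loss per customer lies between constant multiples of $1/t$ and $(\log t)^2/t$. On a square grid, unit trust already gives $D\le2\sqrt n$, so the loss per customer is at most $2te^{-t/14}$.

For a graph $G$, let $Z(G,h,k)$ be the union of the connected sets $A$ with $|A|\le k$ and $|\partial A|<h|A|$, where $|\partial A|$ counts the edges leaving $A$. A sequence of $n$-vertex graphs $G_n$ \emph{expands locally at rate $h$} if $|Z(G_n,h,k)|=o(n)$ for every fixed $k$.

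\begin{theorem}\label{thm:expand}
Let the graphs $G_n$ have degrees at most $\Delta$, and assume the conditions of Section~\ref{sec:bounded} with a common $\delta$.
\begin{enumerate}
\item If trust $t\in(0,\infty)$ on each edge allows a loss of $o(n)$, then the sequence expands locally at rate $\delta/(64t)$.
\item If the sequence expands locally at rate $h>0$, then coupons of size $8\Delta/h^2$ on each edge, with suitable base prices, lose $o(n)$.
\end{enumerate}
\end{theorem}

Expanders and cubic graphs of growing girth expand locally. Planar graphs of bounded degree do not, since removing few edges splits them into bounded pieces (see~\cite{hrt}). In particular, the grid shows that the factor $14\lambda$ in Theorem~\ref{thm:loss} cannot be replaced by a constant.

\begin{theorem}\label{thm:groups}
Assume the conditions of Section~\ref{sec:bounded}, and let $\mathcal G$ have components $N_1,\ldots,N_l$. The supremum of the profits guaranteed by local strategies is $\sum_j\Rev(N_j)$.
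\end{theorem}

This number is $\Opt(c)$ for the network with infinite trust inside each group and none elsewhere. So the two models agree when trust is unlimited.

\section{Proofs}
The proof of Theorem~\ref{thm:main} uses two lemmas. The first is an instance of the standard device of discounting the prices of an approximately truthful mechanism (cf.~\cite{mp}).

\begin{lemma}\label{lem:half}
Let $\gamma\ge0$. Suppose that $x(s)\in[0,1]$ and $q(s)\le sx(s)$ satisfy
\[
 sx(s')-q(s')\le sx(s)-q(s)+\gamma
\]
for all $s,s'$ in the support of $V_i$. Then $\E(q(V_i)-2\gamma)^+\le2r_i$.
\end{lemma}

\begin{proof}
Offer customer $i$ the closure of the menu consisting of $(0,0)$ and of the probability--price pairs $(x(s),q(s)/2)$ with $q(s)\ge0$. Let $(x^*,p^*)$ be a best choice at valuation $s$, so that $p^*\ge0$. If $q(s)\ge0$, then
\[
 sx^*-p^*\ge sx(s)-q(s)/2\quad\text{and}\quad sx(s)-q(s)+\gamma\ge sx^*-2p^*.
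\]
Adding these gives $2p^*\ge q(s)-2\gamma$. By Myerson's theorem $\E p^*\le r_i$.
\end{proof}

The second lemma says that truncated valuations can be pooled through the network. It rests on the following theorem of Bang-Jensen, Frank and Jackson~\cite{bfj}. \emph{In a directed multigraph with a root, in which every vertex has equal in-degree and out-degree, there are arc-disjoint trees directed away from the root, not necessarily spanning, such that each other vertex $i$ lies in at least as many trees as the maximum number of arc-disjoint paths from the root to $i$.}

\begin{lemma}\label{lem:pool}
Let $c$ be finite, let $r$ be any positive vector, and define $T_i$ from $r$ and $c$ as above. Let $Y_i\in[0,T_i]$ be independent with means $m_i$. Then every random set $B$, which may depend on $Y$, satisfies
\[
 \E[m(B)-Y(B)]\le\tfrac12m(N)+\tfrac12r(N)+8\,\E c(\partial B).
\]
\end{lemma}

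\begin{proof}
We may assume that $r$ and $c$ are integral. Indeed, we can multiply $Y,r,c$ by a large number, round $r$ and $c$ up, which preserves the hypothesis, and pass to the limit.

Add a root $*$. Place $r_i$ arcs in each direction between $*$ and $i$, and $c_{ij}$ arcs in each direction between $i$ and $j$. By Menger's theorem there are $T_i$ arc-disjoint paths from $*$ to $i$. Take the trees given by~\cite{bfj} and delete the root. What remains is a collection of at most $r(N)$ trees, since each was attached to the root by its own arc. Each link $ij$ is used at most $2c_{ij}$ times, and each customer $i$ lies in some number $n_i\ge T_i$ of trees.

List the vertices of each tree in depth-first order, and give $i$ the mass $m_i/n_i\le1$. Cut each list into consecutive blocks of mass in $[1,2)$, except that the last block may be lighter. Then
\[
 m(B)-Y(B)=\sum_{\text{blocks }\beta}\ \sum_{i\in\beta\cap B}\frac{m_i-Y_i}{n_i}.
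\]
Let $S_\beta=\sum_{i\in\beta}(m_i-Y_i)/n_i$. A block contained in $B$ or disjoint from it contributes at most $S_\beta^+$. Any other block, which we call split, contributes at most $2$.

Since $Y_i/n_i\in[0,1]$, the variance of $S_\beta$ is at most the mass $M_\beta$ of the block. Thus $\E S_\beta^+=\frac12\E|S_\beta|\le\frac12\sqrt{M_\beta}$. This is at most $M_\beta/2$ if $M_\beta\ge1$, and at most $1/2$ for each of the at most $r(N)$ lighter blocks. Hence $\sum_\beta\E S_\beta^+\le\frac12m(N)+\frac12r(N)$.

The paths between consecutive vertices of a depth-first order use each edge of the tree at most twice. So a tree has at most twice as many split blocks as edges cut by $B$. In total there are at most $4c(\partial B)$ split blocks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The middle inequality follows from Lemma~\ref{lem:coupon}, since individual prices are the case $d=0$.

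\emph{The upper bound.} We separate high valuations from low ones, as in~\cite{ly,bilw}, and single out a highest valuation, as in~\cite{cdw}. The difficulty is that coalitions overlap, so that one customer's utility could help deter many of them. We deal with this by choosing disjoint coalitions after seeing the valuations.

Go through the customers in increasing order of $T_i$. Whenever the current customer $i$ is in none of the sets chosen so far, choose a set containing $i$ that attains $T_i$. Call these sets $A_1,A_2,\ldots$, and let $t_k=r(A_k)+c(\partial A_k)$. The \emph{classes} $I_k=A_k\setminus\bigcup_{l<k}A_l$ partition $N$. Every $j\in I_k$ has $T_j=t_k$: membership in $A_k$ gives $T_j\le t_k$, and the order gives the reverse. Consequently
\begin{equation}\label{eq:class}
 r(I_k)\le T_j\quad\text{and}\quad c(\partial A_k)\le T_j\qquad\text{for }j\in I_k.
\end{equation}

Call $k$ \emph{active} if some member of $I_k$ has valuation above $t_k$. In this case its \emph{leader} is the member with the highest valuation, with ties broken by index. Let
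\[
 C_k=A_k\setminus\bigcup_{l<k,\ l\text{ active}}A_l.
\]
This set contains $I_k$ and depends only on the valuations in earlier classes. The sets $C_k$ for active $k$ are disjoint. A link that leaves one of them leaves some active $A_l$, and no link leaves more than two of them. By \eqref{eq:class},
\begin{equation}\label{eq:cuts}
 \E\sum_{k\text{ active}}c(\partial C_k)\le2\sum_k\P[k\text{ active}]\,c(\partial A_k)\le2\sum_i\P[V_i>T_i]\,T_i\le2r(N).
\end{equation}

Fix a $c$-compatible mechanism. For $i\in I_k$, let $C(i)$ be the connected component of $i$ in $C_k$, and put $q_i=V_ix_i(V)-u_{C(i)}(V)$. Utilities are nonnegative and the leaders' coalitions are disjoint, so
\begin{equation}\label{eq:split}
 \sum_ip_i=\sum_iV_ix_i-\sum_iu_i\le\sum_{i\text{ not a leader}}V_i+\sum_{i\text{ a leader}}q_i.
\end{equation}

In the first sum on the right, valuations $V_i\le T_i$ contribute at most $m(N)$ in expectation. If $i\in I_k$ has $V_i>T_i$ and is not a leader, then another $j\in I_k$ has $V_j\ge V_i$. Given $V_i$, this has probability at most $r(I_k)/V_i\le T_i/V_i$. This case therefore contributes at most $T_i\P[V_i>T_i]\le r_i$. So the first sum has expectation at most $m(N)+r(N)$.

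For the second sum, fix $i\in I_k$ and all valuations but hers. This fixes $C_k$ and $C(i)$. Apply \eqref{eq:tc} to $C(i)$ and misreports by $i$ alone. It says that $x_i$ and $q_i$, as functions of $V_i$, satisfy the hypothesis of Lemma~\ref{lem:half} with $\gamma=c(\partial C_k)\ge c(\partial C(i))$. Using $q_i\le(q_i-2\gamma)^++2\gamma$ and \eqref{eq:cuts}, we get
\[
 \E\sum_{i\text{ a leader}}q_i\le2r(N)+2\,\E\sum_{k\text{ active}}c(\partial C_k)\le6r(N).
\]
By \eqref{eq:split}, $\Opt(c)\le m(N)+7r(N)$.

\emph{The lower bound.} Since $T_i\le r(N)$, replacing $c$ by $d$ does not change any $T_i$. Let $Y_i=\min\{V_i,T_i\}$, and let $B$ be the set of customers who do not buy. By \eqref{eq:B}, $Y(B)\le\frac1{16}m(B)-\frac12d(\partial B)$. Lemma~\ref{lem:pool}, applied to $d$, therefore gives
\[
 \tfrac{15}{16}\,\E m(B)\le\tfrac12m(N)+\tfrac12r(N)+\tfrac{15}2\,\E d(\partial B).
\]
By the formula for the profit in Lemma~\ref{lem:coupon},
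\[
 15\,\Pi=\tfrac{15}{16}\big(m(N)-\E m(B)\big)+\tfrac{15}2\,\E d(\partial B)\ge\tfrac7{16}m(N)-\tfrac12r(N).
\]
Hence $m(N)+7r(N)\le(240\,\Pi+57\,r(N))/7\le43\max\{r(N),\Pi\}$.
\end{proof}

The proof of Theorem~\ref{thm:loss} also uses two lemmas. For a $c$-compatible mechanism, let
\[
 \ell_i=\mu_i-\E p_i(V)=\E u_i(V)+\E\big[V_i(1-x_i(V))\big]\ge0,
\]
so that its loss is $\ell(N)$.

\begin{lemma}\label{lem:lie}
Let $A$ be connected. Let $W$ be a random profile that agrees with $V$ outside $A$, satisfies $V_i\le2W_i$ for all $i$, and has law at most $\Lambda$ times the law of $V$. Then
\[
 \E[V(A)-W(A)]\le c(\partial A)+\Lambda\,\ell(A).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tc}, together with $u_A(W)\ge0$ and $V_i-W_i\le W_i$,
\[
 V(A)-W(A)\le c(\partial A)+u_A(V)+\sum_{i\in A}W_i(1-x_i(W)).
\]
Take expectations, noting that $\Lambda\ge1$.
\end{proof}

In the next lemma we add a vertex $*$ and regard $\eta_i$ as the weight $c_e$ of a link $e=\{i,*\}$. Functions on $N$ are extended by $0$ at $*$, and $\nabla_eg=g_i-g_j$ for $e=\{i,j\}$, in an arbitrary orientation. Sums over $e$ run over all links of positive weight, including the new ones, and $\|\cdot\|$ is the Euclidean norm. The proof adapts Nash's bound on the heat kernel~\cite{nash}. Smoothing by the heat flow is used in a similar way for random matching in~\cite{ast}.

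\begin{lemma}\label{lem:trace}
Let $c$ be finite, and suppose that $c(\partial A)+\eta(A)\ge\sqrt{|A|}$ for all $A\subseteq N$. Let $J$ be an $n\times n$ matrix whose rows $J_i$ have norm at most $1$. Then for every $0<\rho<1$,
\[
 \tr J\le\rho n+3\sqrt{\log(1/\rho)}\,\sum_ec_e\|\nabla_eJ\|.
\]
\end{lemma}

\begin{proof}
Writing a function $g\ge0$ as $\int_0^\infty\ind{\{g>s\}}\,ds$ shows that
\begin{equation}\label{eq:sob}
 \|g\|\le\sum_ec_e|\nabla_eg|.
\end{equation}
Choose any $\sigma_e>\|\nabla_eJ\|$, and let $R=\sum_ec_e\sigma_e$. Let $\mathcal L$ be the symmetric matrix of the quadratic form $\sum_e(c_e/\sigma_e)(\nabla_eg)^2$ on $\R^n$. Then $\tr(J^\top\mathcal LJ)\le R$. The matrix $P_t=e^{-t\mathcal L}$ is symmetric and has nonnegative entries, with row sums at most $1$. Let $f^1,\ldots,f^n$ be its columns, and put $H(t)=\sum_a\|f^a\|^2=\tr P_{2t}$. We have
\[
 -H'(t)=2\sum_{a,e}\frac{c_e}{\sigma_e}(\nabla_ef^a)^2.
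\]

For each column $f$, Cauchy--Schwarz and \eqref{eq:sob} give
\[
 \|f\|^2\le\|f\|_1^{1/2}\,\|f^{3/2}\|\le\frac32\sum_{e=\{i,j\}}c_e|\nabla_ef|\sqrt{f_i+f_j}.
\]
Sum over the columns, apply Cauchy--Schwarz again, and use $\sum_af^a_i\le1$. This yields $H\le\frac32\sqrt{-H'/2}\,\sqrt{2R}$, that is, $(1/H)'\ge4/(9R)$. Hence
\[
 H(t)\le\frac{n}{1+4nt/(9R)}.
\]

Choose $\tau$ with $1+4n\tau/(9R)=\rho^{-2}$, and let $\Gamma=\int_0^\tau P_t\,dt$. Then $I=P_\tau+\Gamma\mathcal L$, and
\[
 \tr(\Gamma\mathcal L\Gamma)=\tr\big((I-P_\tau)\Gamma\big)\le\tr\Gamma\le2\int_0^\tau H(t)\,dt\le9R\log(1/\rho).
\]
By Cauchy--Schwarz for matrices,
\[
 \tr J=\tr(P_\tau J)+\tr(\Gamma\mathcal LJ)\le\sqrt{nH(\tau)}+\sqrt{R\,\tr(\Gamma\mathcal L\Gamma)}\le\rho n+3R\sqrt{\log(1/\rho)}.
\]
Now let each $\sigma_e$ decrease to $\|\nabla_eJ\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{Part 1.} Fix a $c$-compatible mechanism and a connected set $A$. Obtain $V'$ from $V$ by independently redrawing each $V_i\ge1/2$, $i\in A$, from its law conditioned on $[1/2,1]$. Let $W$ be whichever of $V$ and $V'$ has the smaller sum. Since $V'$ has the law of $V$, Lemma~\ref{lem:lie} applies with $\Lambda=2$.

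The differences $\zeta_i=V_i-V_i'$, $i\in A$, are independent and symmetric, and
\[
 \E|\zeta_i|\ge\delta^2\iint_{[1/2,1]^2}|s-t|\,ds\,dt=\delta^2/24.
\]
Khintchine's inequality states that $\E|\sum_i\pm z_i|\ge\|z\|/\sqrt2$ for independent uniform signs. Therefore
\[
 \E[V(A)-W(A)]=\tfrac12\E|\zeta(A)|\ge\frac{\sum_{i\in A}\E|\zeta_i|}{2\sqrt{2|A|}}\ge\kappa\sqrt{|A|}.
\]
Thus $c(\partial A)+2\ell(A)\ge\kappa\sqrt{|A|}$. Summing over connected components extends this to all sets $A$. So $2\ell/\kappa$ is feasible in \eqref{eq:D} for the network $c/\kappa$, and $\ell(N)\ge\frac\kappa2D(c/\kappa)$.

\emph{Part 2.} We first thin out the network, in the manner of~\cite{ni}. Choose $0\le c'\le c$ of least total weight subject to $c'(\partial A)\ge\min\{c(\partial A),1/\eps\}$ for all $A$. By minimality, each link of positive weight lies in a cut of $c'$-weight at most $1/\eps$. Start from the trivial partition of $N$, and refine it by such a cut as long as some part contains both ends of such a link. This stops within $n-1$ steps, so $c'$ has total weight at most $n/\eps$.

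Let $\eta$ be a minimizer in \eqref{eq:D} with $\eps$ added to each coordinate, so that $\eta_i\ge\eps$ and $\eta(N)\le2\eps n$. Then $c'(\partial A)+\eta(A)\ge\sqrt{|A|}$ for all $A$. For $|A|\le\eps^{-2}$ this follows from the choice of $c'$, and for larger sets from $\eta_i\ge\eps$. The total weight of all links, including those to $*$, is at most $2n/\eps$.

Use coupons $d=14\lambda c'$ and base prices $b_i=\mu_i-7\lambda\eta_i$, and let $B$ be the set of customers who do not buy. By Lemma~\ref{lem:coupon}, the loss is at most $\E|B|+14\lambda\eps n$. Put
\[
 Q=\E[c'(\partial B)+\eta(B)],\qquad J_i=-\E[\ind{\{i\in B\}}\,\xi]\in\R^n.
\]
Then \eqref{eq:B} gives $\tr J=-\E\,\xi(B)\ge7\lambda Q$.

For a unit vector $a$ we have $\E|\langle a,\xi\rangle|\le1$, so $\|J_i\|\le1$. Also $\P[|\langle a,\xi\rangle|>s]\le2e^{-2s^2}$, by Hoeffding's inequality. Let $z=\sqrt{2\lambda}$, and let $E_e$ be the event that exactly one end of $e$ is in $B$. Then
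\[
 \|\nabla_eJ\|\le\sup_{\|a\|=1}\E\big[\ind{E_e}|\langle a,\xi\rangle|\big]\le z\,\P[E_e]+\int_z^\infty2e^{-2s^2}ds\le z\,\P[E_e]+\eps^4.
\]
Lemma~\ref{lem:trace}, applied to $c'$ and $\eta$ with $\rho=\eps^2$, now gives
\[
 7\lambda Q\le\eps^2n+3z(zQ+2\eps^3n)\le6\lambda Q+5\eps^2n,
\]
where we used $z\eps\le2/3$. Since $Q\ge\eps\,\E|B|$ and $\lambda\ge\log2$, we conclude that $\E|B|\le5\eps n/\lambda\le11\lambda\eps n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expand}]
\emph{Part 1.} Let $h=\delta/(64t)$, and let $A$ be connected with $|A|\le k$ and $|\partial A|<h|A|$. Let each $i\in A$ with $V_i\ge3/4$ report an independent draw from her law conditioned on $[1/2,5/8]$. Lemma~\ref{lem:lie} applies with $\Lambda=(9/\delta)^k$, and $\E[V(A)-W(A)]\ge\delta|A|/32$. Hence $\ell(A)\ge\delta/(64\Lambda)$. If $\ell(N)=o(n)$, then a maximal disjoint family of such sets has $o(n)$ members. Every vertex of $Z(G_n,h,k)$ is within distance $k$ of one of them, so $|Z(G_n,h,k)|=o(n)$.

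\emph{Part 2.} Let $K=4\Delta/h^2$. Use coupons of size $2K$ and, for now, base prices $\mu_i$. Let $\theta$ be the margins of a balanced division. Lowering all base prices by $s\in\R$ adds $s$ to all margins and keeps the division balanced. For $s>0$, the loss is then at most $sn+\E\|\theta\|^2/s^2$. It therefore suffices to show that $\E\|\theta\|^2=o(n)$.

We need three properties of $\theta$. We have $\theta_i=\xi_i+\sum_{j\sim i}(s_{ij}-K)$, where $s_{ij}-K$ is antisymmetric and equals $-K$ if $\theta_i>\theta_j$. Multiplying by $\theta_i$ and summing gives
\begin{equation}\label{eq:energy}
 \langle\xi,\theta\rangle=\|\theta\|^2+K\sum_e|\nabla_e\theta|,
\end{equation}
where $e$ now ranges over the edges of $G_n$. Second, summing the formula for $\theta_i$ over the set where $\theta$ is largest, or smallest, shows that $|\theta_i|\le1$.

Third, by Lemma~\ref{lem:coupon}, $\{i:\theta_i\ge s\}$ is the largest maximizer of the supermodular function $\xi(A)-s|A|-K|\partial A|$. This maximizer grows when $\xi$ grows. So $\theta$ is a nondecreasing function of $V$. As $\theta(N)=\xi(N)$, changing one valuation changes $\theta$ by at most $1$ in the norm $\|\cdot\|_1$.

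Next we pass from expansion to a spectral gap for functions of independent variables, in the spirit of~\cite{ln}. Let $Z=Z(G_n,h,k)$ and $\mathcal E(g)=\sum_e(\nabla_eg)^2$. Every set of size at most $k$ satisfies $|\partial A|\ge h|A\setminus Z|$, as one sees from its components. If $g\ge0$ is supported on at most $k$ vertices, applying this to the level sets of $g^2$ gives
\[
 \sum_{i\notin Z}g_i^2\le\frac1h\sum_e|\nabla_e(g^2)|\le\frac{\sqrt{2\Delta\mathcal E(g)}\,\|g\|}{h}\le\frac12\|g\|^2+\frac K4\mathcal E(g).
\]
Fix $0<\gamma<1$. For a vector $y$ with $\|y\|_1\le1/\gamma$, take $g=(|y|-1/(\gamma k))^+$. Then $y_i^2\le g_i^2+2|y_i|/(\gamma k)$ and $\mathcal E(g)\le\mathcal E(y)$, so
\begin{equation}\label{eq:gap}
 \|y\|^2\le\frac K2\mathcal E(y)+2\sum_{i\in Z}y_i^2+\frac2{\gamma^2k}.
\end{equation}

Let $\varphi_s(a)=\min\{1,(a-s)^+/\gamma\}$ and $F=(\varphi_s(\theta_i))_i$. Reveal the valuations one at a time. This writes $F-\E F$ as a sum of $n$ martingale differences, each with $\|\cdot\|_1\le1/\gamma$. They are orthogonal in expectation under every fixed quadratic form. Applying \eqref{eq:gap} to each and summing, we get
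\[
 \sum_i\Var F_i\le\frac K2\,\E\,\mathcal E(F)+2|Z|+\frac{2n}{\gamma^2k}.
\]
Let $\theta'$ be an independent copy of $\theta$, so that $2\Var F_i=\E(\varphi_s(\theta_i)-\varphi_s(\theta_i'))^2$. For $a,a'\in[-1,1]$,
\[
 |a-a'|-\gamma\le\int_{-2}^1(\varphi_s(a)-\varphi_s(a'))^2\,ds\le|a-a'|.
\]
Integrating over $s$ therefore yields
\[
 \E\|\theta-\theta'\|_1\le K\,\E\sum_e|\nabla_e\theta|+\gamma n+12|Z|+\frac{12n}{\gamma^2k}.
\]
Finally, $\E\langle\xi,\theta\rangle=\E\langle\xi,\theta-\theta'\rangle\le\E\|\theta-\theta'\|_1$. By \eqref{eq:energy},
\[
 \frac{\E\|\theta\|^2}{n}\le\gamma+\frac{12|Z|}n+\frac{12}{\gamma^2k}.
\]
Let $n\to\infty$, then $k\to\infty$, and then $\gamma\to0$.
\end{proof}

The last proof uses the principle that pairwise optimality can imply global optimality (cf.~\cite{feldman}), together with a penalty for disagreement, as in distributed optimization (cf.~\cite{lm}).

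\begin{proof}[Proof of Theorem~\ref{thm:groups}]
A local strategy acts separately on each component, so we may assume that there is only one. Let $\mathcal W(y)=\sum_i(v_ix_i(y)-p_i(y))$. A change in $y_S$ affects only the members of $S$. Hence $S$ has no profitable change exactly when $y_S$ maximizes $\mathcal W$ given the other choices.

A global maximizer has $\mathcal W\ge0$, and by connectedness side payments can spread this amount equally. So group rational outcomes exist. In those just constructed, the population acts as one additive buyer choosing from a menu. Hence no local strategy guarantees more than $\Rev(N)$.

Conversely, take a truthful and individually rational mechanism for this buyer. Her utility $U$ is convex and nondecreasing on $[0,1]^n$, her allocation is a subgradient of $U$, and her payment is $\langle v,\nabla U(v)\rangle-U(v)$ almost everywhere. Raising all payments by $U(0)$, we may assume that $U(0)=0$. Let
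\[
 \psi(z)=\max_{v\in[0,1]^n}\big(\langle v,z\rangle-U(v)\big),\quad\text{so that}\quad U(v)=\max_{z\in[0,1]^n}\big(\langle v,z\rangle-\psi(z)\big).
\]
The function $\psi$ is convex and Lipschitz on $\R^n$, and $\psi(0)=0$. By mollifying and subtracting a constant, choose a smooth convex $\psi_k$ with $\psi_k(0)=0$ and $|\psi_k-\psi|\le1/k$.

Let every group choose a point of $[0,1]^n$. Let $x_i(y)$ be the $i$th coordinate of $y_{\{i\}}$, and let
\[
 p_i(y)=\frac1n\psi_k(y_{\{i\}})+k\sum_{S\ni i}\|y_{\{i\}}-y_S\|^2.
\]
This is a local strategy with default $y=0$, and $\mathcal W$ is smooth and concave. At a group rational outcome, the first order condition for a maximum holds in each $y_S$. Adding these conditions shows that $y$ is a global maximizer. Comparison with profiles in which all groups agree gives $\mathcal W(y)\ge U(v)-1/k$.

It follows that the total penalty is bounded, uniformly in $k$ and $v$. By connectedness, all the $y_S$ are within $O(k^{-1/2})$ of each other, and hence of $x=x(y)$. Therefore
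\[
 U(v)-1/k\le\mathcal W(y)\le\langle v,x\rangle-\psi(x)+O(k^{-1/2})\le U(v)+O(k^{-1/2}).
\]
As $k\to\infty$, we get $\mathcal W(y)\to U(v)$, and every limit point of $x$ is a subgradient of $U$ at $v$. So, however the group rational outcomes are selected, the profit $\langle v,x\rangle-\mathcal W(y)$ converges for almost every $v$ to the payment in the original mechanism. The profits are uniformly bounded and $V$ has a density, so their expectations converge too. Applying this to selections within $1/k$ of the worst completes the proof.
\end{proof}

\section{Conclusion}
In the model studied here, a seller needs no large trusting group in order to profit from trust. Individual prices and agreements between pairs of friends suffice to approximate the optimal auction, whose profit is determined, up to a constant, by the cuts of the network. Two kinds of questions remain.

\subsection{Sharper bounds}
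The constant $43$ is surely not the best possible, and Theorem~\ref{thm:loss} leaves logarithmic gaps. Is there a quantity that determines the loss on every network up to constant factors in both the loss and the trust? Can the size of the coupons in Theorem~\ref{thm:expand} be made independent of the degree?

\subsection{Less informed customers and sellers}
The upper bound in Theorem~\ref{thm:main} uses coalitions whose membership depends on the valuations of outsiders. We do not know whether it survives if a coalition knows only its own valuations. We have also assumed that the seller knows the strength of every friendship. It would be interesting to know how much can be earned when customers name their own friends.

\end{document}
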